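# Bayesian Regression on Arbitrary Random Convex Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary response has success probability $f(\xi)$, where the covariate $\xi\in\mathbb R^d$ has a density. A prior for $f$ is obtained by cutting $\mathbb R^d$ at random into finitely many convex cells, and giving the cells independent heights, with common mean $m$ and variances bounded away from 0. The law of the partition is arbitrary, provided $f$ is in the Kullback–Leibler support of the prior. We show that the posterior converges to $f$ on the set where $f\ne m$, and that this exception cannot be removed. If $d\le 2$, or if the partition comes from an axis-parallel tree, the posterior mean converges to $f$ with no exceptional set. For cells from a Vapnik–Chervonenkis class, the usual prior-mass condition by itself gives the rate of convergence, within a logarithmic factor, for a loss that discounts the region where $f$ is near $m$. With normal responses of unit variance, bounded $f$, and heights sampled from a density, the same rate holds for truncated squared error, with no discount.

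## 1. Introduction

Consider a survey of a disease. Each subject has a vector $\xi\in\mathbb R^d$ of covariates, for instance a position on a map, and a response $\eta$, which is 1 if the subject is ill and 0 otherwise. The pairs $(\xi_i,\eta_i)$ are independent, $\xi_i$ has law $\mu$, and

$$P\{\eta=1\mid\xi\}=f(\xi).\tag{1.1}$$

The unknown $f$ is a measurable function with values in $[0,1]$.

A common Bayesian approach is to divide the covariate space into cells, treat the subjects within a cell as exchangeable, and put a prior on the division. The cells may be the leaves of a tree [Chipman, George and McCulloch (1998)] or the tiles of a Voronoi diagram [Denison, Adams, Holmes and Hand (2002)]. Consistency proofs usually assume that partitions with many cells are very unlikely a priori.

Diaconis and Freedman (1993) found that this assumption is unnecessary for one fixed sequence of partitions. However the weights decay, their posterior is consistent unless $f$ is the prior mean. They expected the phenomenon to be general. We establish it, with the appropriate exception, for every prior on convex partitions.

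**(1.2) DEFINITION.** A *partition prior* $\pi$ is the law of a random function $g$, generated as follows. Draw a finite measurable partition of the covariate space, from any law that does not depend on the data. Given the partition, draw independent heights $\theta_C\in[0,1]$, one for each cell $C$, with mean $m$ and variance at least $\sigma^2>0$. Set $g=\theta_C$ on $C$. The prior is *convex* if the cells are convex.

**(1.3) DEFINITION.** Let $p_g$ be the likelihood of one response given its covariate, and let $\mathcal K(f,g)=E_f\log(p_f/p_g)$. Then $f$ is *in the support* of $\pi$ if $\pi\{\mathcal K(f,g)<\delta\}>0$ for all $\delta>0$. Write $\tilde\pi_n$ for the posterior after $n$ observations. The prior is *consistent at* $f$ if $\tilde\pi_n\{\|g-f\|_1>\delta\}\to0$ almost surely, for all $\delta>0$. Norms are relative to $\mu$.

The support condition is mild. Suppose the heights are sampled from a law with full support in $[0,1]$. Suppose also that, for each ball and each $\delta>0$, there is positive probability that all cells meet the ball in sets of diameter less than $\delta$. Then every $f$ is in the support, as one sees on approximating $f$ by a continuous function bounded away from 0 and 1.

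Errors will first be measured by

$$\Delta(g,f)=\int\min\{|g-f|,\ |f-m|\}^2\,d\mu .\tag{1.4}$$

Thus $\Delta(g,f)\to0$ if and only if $g\to f$ in measure on $\{f\ne m\}$.

**(1.5) THEOREM.** *Suppose $\mu$ has a density on $\mathbb R^d$, $\pi$ is a convex partition prior, and $f$ is in its support. For each $\zeta>0$ there is a $c>0$, depending only on $\mu$ and $\zeta$, such that almost surely*

$$\tilde\pi_n\{\Delta(g,f)>\zeta\}\le e^{-cn}\quad\text{for all large }n.$$

*In particular, $\pi$ is consistent at $f$ if $\mu\{f=m\}=0$.*

The theorem covers trees with oblique splits, hyperplane arrangements, and Voronoi diagrams with any law for the sites. For given $f$ and $\mu$, the condition $\mu\{f=m\}=0$ excludes only countably many $m$. If $m=1/2$, nothing is excluded for the purpose of classification: the rule that predicts 1 when $g>1/2$ exceeds the Bayes risk by at most $2\Delta(g,f)^{1/2}$.

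Where $f=m$, a draw from the posterior may consist of tiny cells with unrelated heights. One may hope that averaging removes this noise. Let $\hat f_n=\int g\,d\tilde\pi_n$ be the Bayes estimate.

**(1.6) THEOREM.** *Assume the conditions of Theorem 1.5. Suppose in addition that $d\le2$, or that the partition is produced by recursive axis-parallel splits. Then $\|\hat f_n-f\|_1\to0$ almost surely, whatever the measure of $\{f=m\}$.*

For general convex cells with $d\ge3$, Theorem 1.5 gives convergence of $\hat f_n$ on $\{f\ne m\}$. We have not settled what happens on $\{f=m\}$ in that case.

Turn now to rates. The theory of Ghosal, Ghosh and van der Vaart (2000) has three hypotheses. Two of them confine the prior, up to an exponentially small remainder, to a set of small entropy. The third is

$$\pi\{g:\ \mathcal K(f,g)\le\varepsilon^2,\ E_f\log^2(p_f/p_g)\le\varepsilon^2\}\ge e^{-n\varepsilon^2}.\tag{1.7}$$

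For cells of bounded complexity, (1.7) is enough.

**(1.8) THEOREM.** *Let the covariate space and $\mu$ be arbitrary. Suppose all cells belong to a class of Vapnik–Chervonenkis dimension $V\ge1$. Suppose $n\ge2$, $1/n\le\varepsilon^2\le1$, and (1.7) holds.*

*(a) For binary responses and any partition prior, there is an $M$ depending only on $\sigma$ such that*

$$E_f\,\tilde\pi_n\{\Delta(g,f)>MV\varepsilon^2\log n\}\le 4/(n\varepsilon^2).$$

*(b) Suppose instead that $\eta$ is normal with mean $f(\xi)$ and variance 1, that $|f|\le B$, and that the heights are sampled independently from a density $\gamma$ on the line. There is an $M$ depending only on $\gamma$ and $B$ such that*

$$E_f\,\tilde\pi_n\Big\{\int\min\{|g-f|,1\}^2d\mu>MV\varepsilon^2\log n\Big\}\le 12/(n\varepsilon^2).$$

For example, in (b), let the cells be boxes in the unit cube and let $\gamma$ be positive and continuous. Suppose each regular dyadic grid, with $k\ge2$ cubes, has prior probability at least $k^{-Kk}$ for some constant $K$. If $f$ is Hölder of order $\alpha\le1$, the standard calculation gives (1.7) with $\varepsilon$ of order $(\log n/n)^{\alpha/(2\alpha+d)}$. The minimax rate is therefore attained within a logarithmic factor, wherever the rest of the prior mass is placed among partitions into boxes.

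The last result shows that the restrictions in Theorem 1.5 are needed.

**(1.9) THEOREM.** *Let the heights be uniform on $[0,1]$, so $m=1/2$.*

*(a) If $\mu$ has a density and $\mu\{f=1/2\}>0$, some convex partition prior has $f$ in its support and is inconsistent at $f$.*

*(b) Let $\mu$ be uniform on the unit circle in $\mathbb R^2$, and let $f(x)=5/8+x_1/20$, so $f>1/2$ on the circle. Some convex partition prior has $f$ in its support and is inconsistent at $f$.*

So, with uniform heights and a covariate density, the condition $\mu\{f=1/2\}=0$ is necessary and sufficient for all convex partition priors that support $f$ to be consistent at $f$.

Section 2 gives general bounds for the posterior. Section 3 shows that packings by $k$ convex sets have entropy of order $k$. The four theorems are proved in Sections 4 to 7.

The closest earlier work is by Diaconis and Freedman (1993, 1995, 1998), on fixed dyadic partitions, and by Coram and Lalley (2006), on uniformly distributed split points in $[0,1]$. Coram and Lalley prove consistency in probability at every $f\not\equiv1/2$, for any law on the number of splits that has infinite support. Their result includes functions equal to $1/2$ on part of the interval; by Theorem 1.9a, this feature depends on the particular prior. Their proof uses the self-similarity of that prior, and they raise the question of higher dimensions. Ročková and van der Pas (2020) and Ročková and Saha (2019) obtain rates for trees, with priors that penalize size. Prior mass alone is known to suffice when the likelihood is raised to a power less than 1; see Walker and Hjort (2001) and Bhattacharya, Pati and Yang (2019). Our results concern the ordinary posterior.

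Several tools are borrowed. The division into testable sets and sets of small prior mass is due to Schwartz (1965) and Barron (1988). The usual count of partitions, as in Lugosi and Nobel (1996), carries a logarithmic factor that would be fatal to Theorem 1.5. We remove it by branching on a vertex of large degree, in the manner of Kleitman and Winston (1982). Barron (1989) constructed exponentially powerful tests for a known partition with $O(n)$ cells. Section 5 constructs such tests for an unknown partition with independent heights. It uses the cuttings of de Berg and Schwarzkopf (1995), and quadratic statistics of the kind treated by Ingster and Suslina (2003).

## 2. Bounding the posterior

Regard $\pi$ as the joint law of the partition and the heights. Let $L_n(g)$ be the likelihood ratio of $g$ to $f$. Then $\tilde\pi_n(E)=\int_EL_n\,d\pi/\int L_n\,d\pi$. The numerator will be controlled through

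$$T_n(E)=E_f\min\Big\{1,\int_EL_n\,d\pi\Big\}.$$

Events $E_n$ are *negligible* if $T_n(E_n)\to0$ exponentially fast.

**(2.1) LEMMA.** *$T_n$ is monotone and subadditive, and $T_n(E)\le\pi(E)$. For any test $\phi$, possibly randomized,*

$$T_n(E)\le E_f\phi+\sup_{g\in E}E_g(1-\phi).$$

PROOF. The function $\min\{1,z\}$ is increasing and subadditive on $[0,\infty)$, and is at most $\phi+(1-\phi)z$. Also, $E_f[(1-\phi)L_n(g)]\le E_g(1-\phi)$. Taking $\phi=0$ gives the bound $\pi(E)$. □

**(2.2) LEMMA.** *Suppose $f$ is in the support and $T_n(E_n)\le e^{-3cn}$ for all large $n$. Then almost surely $\tilde\pi_n(E_n)\le e^{-cn}$ for all large $n$.*

PROOF. By Markov's inequality and the Borel–Cantelli lemma, the numerator is eventually at most $e^{-2cn}$. If $\mathcal K(f,g)<c$, the strong law gives $e^{cn}L_n(g)\to\infty$. By Fubini's theorem and Fatou's lemma, the denominator is eventually at least $e^{-cn}$. □

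Below, a $\delta$-net is a net in $L_1(\mu)$ whose members take values in $[-1,1]$.

**(2.3) LEMMA.** *Let $\mathcal V$ be a class of functions with values in $[-1,1]$, having a $\zeta/20$-net of size at most $e^H$. Suppose that at each point of $E$ there is a $v\in\mathcal V$ with*

$$\|v\|_2^2>\zeta\quad\text{and}\quad\int v(g-f)\,d\mu\ge\tfrac34\|v\|_2^2 .$$

*Then $T_n(E)\le2\exp(H-n\zeta/50)$.*

PROOF. Reject if some $u$ in the net, with $\|u\|_2^2\ge0.9\zeta$, satisfies

$$\frac1n\sum_{i\le n}u(\xi_i)[\eta_i-f(\xi_i)]\ge\tfrac14\|u\|_2^2 .$$

The summands are bounded by 1 and have variance at most $\|u\|_2^2$. By Bernstein's inequality, a deviation of $\|u\|_2^2/4$ from the mean, in a specified direction, has probability at most $\exp(-3n\|u\|_2^2/112)\le e^{-n\zeta/50}$. Under $f$ the mean is 0, so the chance of rejection is at most $e^{H-n\zeta/50}$.

For $g\in E$, choose $u$ within $\zeta/20$ of $v$. Then $\|u\|_2^2/\|v\|_2^2$ lies in $[0.9,1.1]$. The mean under $g$ is at least $0.7\|v\|_2^2\ge\|u\|_2^2/2$, so the chance of acceptance is at most $e^{-n\zeta/50}$. Apply Lemma 2.1. □

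List the cells as $C_1,C_2,\dots$ in order of decreasing $\mu$-mass, continuing with empty sets. Let $U_k=C_1\cup\dots\cup C_k$. Let $g_k$ equal $g$ on $U_k$ and $m$ elsewhere. Let $H(k,\delta)$ be the least number such that each of the classes $\{(g-f)1_{U_k}\}$ and $\{g_k-f\}$ has a $\delta$-net of size at most $e^{H(k,\delta)}$.

**(2.4) LEMMA.** *Let $\zeta,s>0$, and put $b_n=2\exp[H(k,\zeta/20)-n\zeta/50]$.*

*(a) $T_n\{\int_{U_k}(g-f)^2d\mu>\zeta\}\le b_n$.*

*(b) $T_n\{\|g_k-f\|_2^2>\zeta,\ \mu(C_{k+1})\le s\}\le b_n+e^{-\zeta/(8s)}$.*

PROOF. Claim (a). Use Lemma 2.3 with $v=(g-f)1_{U_k}$.

Claim (b). Take $v=g_k-f$. Then $\int v(g-f)\,d\mu=\|v\|_2^2+W$, where

$$W=\sum_{i>k}(\theta_{C_i}-m)a_i,\qquad a_i=\int_{C_i}(m-f)\,d\mu .$$

Condition on the partition and the first $k$ heights. These determine $v$ and the event in (b). On that event, $\sum a_i^2\le s\|v\|_2^2$ by the Cauchy–Schwarz inequality. By Hoeffding's inequality, the conditional prior probability of $W<-\|v\|_2^2/4$ is at most $\exp[-\|v\|_2^2/(8s)]\le e^{-\zeta/(8s)}$. Lemma 2.3 covers the rest of the event. □

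## 3. Counting convex packings

A *packing* is a finite family of disjoint open convex sets. Write $|\cdot|$ for volume. In this section, $c$ and $K$ are positive constants depending only on $d$.

**(3.1) PROPOSITION.** *Let $Q$ be a cube and $\delta>0$. There is an $A=A(d,\delta)$ such that, for each $k\ge1$, there is a list of at most $e^{Ak}$ packings in $Q$, each with at most $k$ members, having the following property. If $C_1,\dots,C_k$ are disjoint convex subsets of $Q$, some listed packing can be labeled $D_1,\dots,D_k$, with empty sets allowed, so that*

$$D_i\subset C_i\quad\text{and}\quad\sum_i|C_i\setminus D_i|\le\delta|Q|.$$

Describing the sets one at a time would cost about $\log k$ for each. The saving comes from disjointness.

Take $|Q|=1$. Ellipsoids are open, and $tE$ is the dilate of $E$ by the factor $t$ about its center. Call $E$ and $E'$ *close* if $\frac12E\subset E'$ and $\frac12E'\subset E$. This relation is affine invariant.

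Suppose some ellipsoids lie in a ball of radius $R$, all their semiaxes are at least $r$, and no two are close. Then

$$\text{their number is at most }(KR/r)^{d^2+d}.\tag{3.2}$$

Indeed, write each as the image of the unit ball under a map $z\mapsto x+Sz$, so $\|S^{-1}\|\le1/r$. Two such ellipsoids are close if $|x-x'|+\|S-S'\|\le r/2$, and (3.2) follows by comparing volumes in the space of pairs $(x,S)$.

Fix $0<v<1$. Among the ellipsoids in $Q$ with volume in $(v,2v]$, choose a maximal family $\mathcal E_v$ with no two members close. It is finite by (3.2). Let $\mathcal F_v=\{\frac12E:E\in\mathcal E_v\}$ and $u=2^{-d}v$. The members of $\mathcal F_v$ have volume in $(u,2u]$. Put $p=d(d^2+d)$.

**(3.3) LEMMA.** *Let $\mathcal A\subset\mathcal F_v$ have $l$ members, where $lu\ge1$. Some member of $\mathcal A$ meets at least $c(lu)^{1+1/p}$ members of $\mathcal A$, itself included.*

PROOF. Fix $F\in\mathcal F_v$ and $t\ge1$. We first count the $F'\in\mathcal F_v$ with $|F\cap F'|\ge u/t$. Use affine coordinates in which $F$ is the unit ball. Such an $F'$ meets this ball in volume at least $c/t$, so its shortest semiaxis is at least $c/t$. The product of its semiaxes is at most 2, so the longest is at most $Kt^{d-1}$. Applying (3.2) to the ellipsoids $2F'$, we find that there are at most $Kt^p$ of them.

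It follows that the $j$th largest of the numbers $|F\cap F'|/u$ is at most $Kj^{-1/p}$. If $F$ meets $q$ members of $\mathcal A$, then

$$\sum_{F'\in\mathcal A}|F\cap F'|/u\le Kq^{1-1/p}.$$

On the other hand,

$$\sum_{F,F'\in\mathcal A}|F\cap F'|=\int_Q\Big(\sum_{F\in\mathcal A}1_F\Big)^2\ge(lu)^2 .$$

So $lu\le Kq^{1-1/p}$ for some $F\in\mathcal A$, and the claim follows. □

**(3.4) LEMMA.** *$\mathcal F_v$ has at most $e^{K/v}$ subfamilies whose members are pairwise disjoint.*

PROOF. Let $\alpha=1/(2p)$, and let $M\ge1$ be a large constant. Put $x_l=1$ if $lu\le M$, and $x_l=(lu)^{-1-\alpha}$ otherwise. Let $P_l=\prod_{j\le l}(1+x_j)$. We show by induction that a family $\mathcal A\subset\mathcal F_v$ of size $l$ has at most $P_l$ disjoint subfamilies. This is clear when $lu\le M$, for then $P_l=2^l$.

If $lu>M$, take $F$ from Lemma 3.3, meeting $q$ members. At most $P_{l-1}$ disjoint subfamilies omit $F$, and at most $P_{l-q}$ contain it. The $x_j$ are nonincreasing, so

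$$P_{l-1}/P_{l-q}\ge(1+x_l)^{q-1}\ge2^{x_l(q-1)}\ge2^{c(lu)^\alpha-1}\ge1/x_l,$$

provided $M$ was chosen large enough. Hence $P_{l-1}+P_{l-q}\le P_l$. Finally, $\log P_l\le\sum_jx_j\le K/u$. □

PROOF OF PROPOSITION 3.1. Assume $\delta<1$. Discard the $C_i$ of volume at most $\delta/(2k)$. By John's (1948) theorem, each remaining $C_i$ has an ellipsoid $E_i$ with $E_i\subset\operatorname{int}C_i\subset dE_i$. Its volume lies in $(v,2v]$, for some $v\ge c\delta/k$ that is a power of $1/2$. By maximality, some $E_i'\in\mathcal E_v$ is close to $E_i$. Then

$$\tfrac12E_i'\subset\operatorname{int}C_i\subset(2d+1)E_i'.$$

The ellipsoids $\frac12E_i'$ are disjoint. By Lemma 3.4, the number of possible collections $\{E_i'\}$ is at most $\prod_ve^{K/v}\le e^{Kk/\delta}$.

Fix such a collection. For each $i$, use coordinates in which $E_i'$ is the unit ball. Let $D_i$ be the interior of the convex hull of those points of a cubic grid that lie in $C_i$. If the grid cubes have diameter less than $t/2$, this hull contains $(1-t)C_i$, the dilation being about the origin. Take $t=\delta/(2d)$. Then $|C_i\setminus D_i|\le\delta|C_i|/2$, and the number of possibilities for $D_i$ depends only on $d$ and $\delta$. List all packings that arise in this way. □

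**(3.5) COROLLARY.** *If $\mu$ has a density and the cells are convex, then $H(k,\delta)\le Ak$, where $A$ depends only on $\mu$ and $\delta$.*

PROOF. Choose a cube $Q$ with $\mu(Q^c)\le\delta/3$. Apply Proposition 3.1 to the sets $C_i\cap Q$, $i\le k$. By absolute continuity, the accuracy can be chosen so that the omitted part has $\mu$-mass at most $\delta/3$. On $D_i$, use the height of $C_i$, rounded to within $\delta/3$. Off the $D_i$, use $f$ for the first class and $m$ for the second. Subtracting $f$ gives the nets. □

## 4. Proof of Theorem 1.5

It helps to sort the cells into three zones, according to the expected number $n\mu(C)$ of subjects they contain.

ZONE I. $n\mu(C)$ is large. There are few such cells compared with $n$, so their configuration has small entropy. The data force their heights to agree with $f$.

ZONE II. $n\mu(C)$ is of order 1.

ZONE III. $n\mu(C)$ is small.

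In Zones II and III, the independent heights average to $m$, except on a set of exponentially small prior probability. These cells can therefore survive only where $f$ is near $m$. The two zones need not be distinguished until Section 5.

**(4.1) PROPOSITION.** *Suppose $\mu$ has a density and $\pi$ is convex. For each $\zeta>0$ there is a $\beta>0$ such that, with $k=\lceil\beta n\rceil$, the events $\{\|g_k-f\|_2^2>\zeta\}$ are negligible, at a rate depending only on $\mu$ and $\zeta$.*

PROOF. Take $A$ from Corollary 3.5 with $\delta=\zeta/20$, and put $\beta=\zeta/(200A)$. Always $\mu(C_{k+1})\le1/k$. For large $n$, Lemma 2.4b gives the bound $2e^{-n\zeta/100}+e^{-\zeta\beta n/8}$. □

At each point, $|g_k-f|$ equals either $|g-f|$ or $|m-f|$. Hence

$$\Delta(g,f)\le\|g_k-f\|_2^2.\tag{4.2}$$

Theorem 1.5 follows from Proposition 4.1 and Lemma 2.2. □

## 5. Proof of Theorem 1.6

Nearly all the mass in Zone III belongs to cells with no subjects, and their heights keep the mean $m$. A cell in Zone II is often occupied, and its height responds to noise. So Zone II must be eliminated, even where $f=m$.**(5.1) PROPOSITION.** *Assume the conditions of Theorem 1.6. Fix $0<a<b$ and $\varepsilon>0$. Let $E_n$ be the event that the cells with $a\le n\mu(C)\le b$ have total mass greater than $\varepsilon$. Then the $E_n$ are negligible.*

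Here is the plan. The entropy of Zone II may be a large multiple of $n$, so its configurations cannot be tested one by one. Instead, we group the cells into convex regions, about $N$ cells to a region. By Proposition 3.1, the entropy per region is bounded, independently of $N$. Within a region, one quadratic statistic detects the cells, whatever their arrangement, with error probabilities that tend to 0 as $N\to\infty$. For large $N$, this outweighs the entropy.

There are two cases: the *planar case*, $d=2$, and the *tree case*, which includes $d=1$. The number $N$ is a large power of 2, to be fixed at the end, and $n$ is large compared with $N$. Throughout this section, constants do not depend on $N$, on $n$ or on the partition.

*Marked cells.* Choose an axis-parallel cube $Q$, and a Borel set $G\subset Q$ on which the density of $\mu$ is bounded, with $\mu(G^c)\le\varepsilon a/(8b)$. Let $\nu$ be $n/2$ times the restriction of $\mu$ to $G$. Its density is at most $Kn$. Call a cell *marked* if

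$$a\le n\mu(C)\le b,\qquad\nu(C)\ge a/4,\qquad n|C\cap Q|\le4b|Q|/\varepsilon .$$

On $E_n$, at least $\varepsilon n/b$ cells satisfy the first condition. Each of the other conditions excludes at most $\varepsilon n/(4b)$ of these. So the number $l$ of marked cells satisfies $\varepsilon n/(2b)\le l\le n/a$.

*Regions.* Assign a *frame* $D^*$ to each nonempty open convex $D\subset Q$. In the tree case, $D^*$ is the smallest axis-parallel box containing $D$. In the planar case, it is a parallelogram containing $D$ with $|D^*|\le6|D|$; one exists by John's theorem.

**(5.2) LEMMA.** *There are constants $c_0,K_0>0$, and a list of at most $e^{K_0n/N}$ packings in $Q$, each with at most $K_0n/N$ members, having the following property. On $E_n$, some listed packing has at least $c_0n/N$ members $D$ such that:*

*(i) $c_0N\le n|D^*|\le K_0N$;*

*(ii) $\nu(C\cap D)\ge c_0$ for at least $c_0N$ marked cells $C$.*

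PROOF. We first give each marked cell a convex *core*, of $\nu$-mass at least $c$. We then divide $Q$, up to a null set, into $r\le Kn/N$ open convex regions, each meeting at most $KN$ cores.

Consider the planar case. A convex polygon with a bounded number of vertices can be placed in the interior of $C\cap Q$ so as to cover all but any prescribed fraction of its area. Since $|C\cap Q|\le K/n$, the polygon can be made to carry half of $\nu(C)$. Triangulate it, and take the heaviest closed triangle as the core.

Now use the following theorem of de Berg and Schwarzkopf (1995). Given $j$ segments with $I$ intersecting pairs, and $1\le t\le j$, the plane can be divided into $O(t+It^2/j^2)$ triangles, possibly unbounded, whose interiors each meet at most $j/t$ segments. Apply this to the edges of the cores, with $j=I=3l$ and $t=l/N$, and intersect the triangles with $Q$. A region that meets a core but none of its edges lies inside that core. So each region meets at most $3N$ cores.

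In the tree case, the core is $C\cap Q$. Repeatedly select a lowest node having at least $N$ unclaimed marked leaves below it, and let it claim them. Each selected node claims fewer than $2N$ leaves, and at most $l/N$ nodes are selected. Adjoin the root and all least common ancestors of selected nodes, to get at most $2l/N+1$ nodes. From the box of each of these nodes, remove the boxes of those below it. At most two maximal boxes are removed. What remains splits into at most $5^d$ boxes and meets at most $2N$ cores. Intersect these boxes with $Q$.

The rest of the argument is common to both cases. There are at most $Kn$ incidences between cores and regions. So at least $l/2$ cores meet a bounded number of regions. Each of these cores has a *home* region containing at least $c_1$ of its $\nu$-mass, where $c_1>0$ is a constant.

At most $|Q|n/(K_1N)$ regions have volume exceeding $K_1N/n$. For a large constant $K_1$, they are home to at most $l/8$ cores. Discard those cores.

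Apply Proposition 3.1 to the regions, replacing each region $R$ by a listed set $D\subset R$. A sufficiently small constant $\delta$ makes the total loss of $\nu$-mass at most $c_1l/16$. At most $l/8$ cores lose more than $c_1/2$. Discard those too.

At least $l/4$ cores remain. Regions that are home to fewer than $l/(8r)$ of them account for at most $l/8$. Every region is home to at most $KN$. So at least $cn/N$ regions are each home to at least $l/(8r)\ge cN$ remaining cores. The corresponding sets $D$ satisfy (ii). The lower bound in (i) follows because $\nu(D)\ge cN$ and $\nu$ has density at most $Kn$. The upper bound holds because $|D^*|\le6|R|$. □

**(5.3) LEMMA.** *There is a $\Lambda=\Lambda(N)$, tending to infinity with $N$, for which the following holds. Each $D$ satisfying (i) carries a symmetric, positive semidefinite kernel $\kappa_D$, not depending on the partition, with values in $[0,1]$, such that:*

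*(a) $\int_D\kappa_D(x,y)\,\nu(dy)\le K$ for all $x\in D$;*

*(b) $\iint_{D\times D}\kappa_D^2\,d\nu\,d\nu\le K\Lambda$;*

*(c) $\iint_{(C\cap D)^2}\kappa_D\,d\nu\,d\nu\ge c\Lambda/N$ whenever $C$ is marked and $\nu(C\cap D)\ge c_0$.*

PROOF. Use affine coordinates in which $D^*$ is the unit cube. By (i), $\nu$ now has density at most $KN$, and $C\cap Q$ has volume at most $K/N$.

In the planar case, put $\Lambda=\log N$ and

$$\kappa_D(x,y)=N^{-1}\big(|x-y|^2+N^{-1}\big)^{-1/2}.$$

This is a mixture of Gaussian kernels, so it is positive semidefinite. Claims (a) and (b) follow by integrating in polar coordinates.

For (c), the convex set $C\cap D$ has area at most $K/N$. By John's theorem, it lies in a strip of width $KN^{-1/2}$. For $N^{-1/2}\le s\le1$, it can therefore be split into at most $K/s$ sets of diameter at most $s$. By the Cauchy–Schwarz inequality, the pairs in $(C\cap D)^2$ with $|x-y|\le s$ have $\nu\times\nu$-mass at least $cs$. Also,

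$$\kappa_D(x,y)\ge\frac1{2N}\int_{N^{-1/2}}^11\{|x-y|\le s\}\,\frac{ds}{s^2}.$$

Integrating over $(C\cap D)^2$ gives (c).

In the tree case, consider the tilings of the cube by translates of a dyadic box of volume $1/N$. Their number $J$ is at most $(1+\log_2N)^d$. Let $\kappa_D(x,y)$ be $J^{-2}$ times the number of tilings in which $x$ and $y$ share a tile, and put $\Lambda=N/J^2$. The integral in (a) is at most $K/J$. Since $\kappa_D\le1/J$ and $\nu(D)\le KN$, claim (b) follows.

For (c), note that $C\cap D^*$ is a box of volume at most $K/N$. Round its sides up to powers of 2. Then either lengthen sides, or halve sides a bounded number of times, until the volume is $1/N$. In the tiling with these side lengths, a bounded number of tiles cover $C\cap D$. By the Cauchy–Schwarz inequality, the integral in (c) is at least $c/J^2$. □

*The heights.* For $D$ satisfying (i), define a Hilbert seminorm by

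$$\|u\|_D^2=\iint_{D\times D}\kappa_D(x,y)u(x)u(y)\,\nu(dx)\,\nu(dy).$$

Take $N$ large enough that $\Lambda\ge1$.

**(5.4) LEMMA.** *There are constants $\rho,\tau>0$, and events $E_n'\subset E_n$ with $\pi(E_n\setminus E_n')\le e^{-cn/N^2}$, such that on $E_n'$ some listed packing has at least $\tau n/N$ members satisfying (i) and $\|g-f\|_D^2\ge\rho^2\Lambda$.*

PROOF. Condition on a partition in $E_n$ and on the heights of its unmarked cells. Take the first packing supplied by Lemma 5.2, and a member $D$ satisfying (i) and (ii). Write

$$g-f=u_0+\sum_{C\text{ marked}}w_C,\qquad w_C=(\theta_C-m)1_C ,$$

where $u_0$ is fixed. The $w_C$ are independent with mean 0. By (ii) and Lemma 5.3c,

$$E\|g-f\|_D^2=\|u_0\|_D^2+\sum E\|w_C\|_D^2\ge\sigma^2\sum\|1_C\|_D^2\ge c\Lambda .$$

Furthermore, $E\|w_C\|_D^4\le\sigma^{-4}(E\|w_C\|_D^2)^2$, and

$$E\Big\|\sum w_C\Big\|_D^4\le3\Big(\sum E\|w_C\|_D^2\Big)^2+\sum E\|w_C\|_D^4 .$$

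So $E\|g-f\|_D^4\le K(E\|g-f\|_D^2)^2$. By the Paley–Zygmund inequality, there is a constant $\rho>0$ such that $\|g-f\|_D\ge2\rho\sqrt\Lambda$ with probability at least $c$.

Let $\psi(t)=\min\{(t-1)_+,1\}$. Let $\Psi$ be the sum of $\psi\big(\|g-f\|_D/(\rho\sqrt\Lambda)\big)$ over the members satisfying (i) and (ii). Then $E\Psi\ge2\tau n/N$ for some constant $\tau>0$.

Since $\kappa_D\le1$, we have $\|1_C\|_D\le\nu(C\cap D)$. The sets $D$ are disjoint, so changing one marked height changes $\Psi$ by at most $\nu(C)/\rho\le b/\rho$. There are at most $n/a$ marked heights. By the bounded differences inequality, $\Psi<\tau n/N$ with probability at most $e^{-cn/N^2}$. Finally, $\Psi$ is at most the number of members satisfying (i) and $\|g-f\|_D^2\ge\rho^2\Lambda$. □

PROOF OF PROPOSITION 5.1. We test $f$ against $E_n'$. Imagine the sample continued indefinitely. Take the first $n'$ subjects, where $n'$ is an independent Poisson variable with mean $n/2$. If $n'>n$, the actual test simply accepts; this changes the error probabilities by at most $e^{-cn}$.

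Keep the subjects with $\xi_i\in G$. Their covariates form a Poisson process with intensity $\nu$. For $D$ satisfying (i), let

$$S_D=\sum_{i\ne j:\ \xi_i,\xi_j\in D}\kappa_D(\xi_i,\xi_j)[\eta_i-f(\xi_i)][\eta_j-f(\xi_j)].$$

Suppose the data are generated by a fixed $g$. Within a packing, the $S_D$ are independent. The moment formulas for Poisson sums give $E_gS_D=\|g-f\|_D^2$ and

$$\operatorname{var}_gS_D\le4\int_D\Big[\int_D\kappa_D(x,y)(g-f)(y)\,\nu(dy)\Big]^2\nu(dx)+2\iint_{D\times D}\kappa_D^2\,d\nu\,d\nu .$$

By Lemma 5.3a, the integral operator with kernel $\kappa_D$ has norm at most $K$ on $L_2(\nu)$. It is positive semidefinite, so the first term is at most $K\|g-f\|_D^2$. By Lemma 5.3b, the second is at most $K\Lambda$.

*Flag* $D$ if $S_D\ge\rho^2\Lambda/2$. By Chebyshev's inequality, $D$ is flagged with probability at most $K/\Lambda$ under $f$. If $\|g-f\|_D^2\ge\rho^2\Lambda$, it is left unflagged with probability at most $K/\Lambda$ under $g$.

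Reject if some listed packing has at least $\tau n/(2N)$ flagged members. When $\Lambda>K$, the chance of rejection under $f$ is at most

$$e^{K_0n/N}\,2^{K_0n/N}\,(K/\Lambda)^{\tau n/(2N)}.\tag{5.5}$$

Under $g\in E_n'$, acceptance requires at least $\tau n/(2N)$ of the members given by Lemma 5.4 to be unflagged. So (5.5) also bounds the chance of acceptance.

The constants do not depend on $N$, while $\Lambda\to\infty$. Fix $N$ so that (5.5) is at most $e^{-n/N}$. Lemmas 2.1 and 5.4 complete the proof. □

PROOF OF THEOREM 1.6. Fix $0<\zeta<1$, and take $\beta$ and $k$ from Proposition 4.1. Let $O_n$ be the union of those cells $C_i$, $i>k$, that contain a subject. Given the partition and the data, the height of an unoccupied cell still has mean $m$. Therefore

$$\hat f_n-f=\int\big[(g_k-f)+(g-m)1_{O_n}\big]\,d\tilde\pi_n .$$

Each cell in $O_n$ has mass at most $1/(\beta n)$. Those with mass below $\zeta/n$ contribute at most $\zeta$ to $\mu(O_n)$. Apply Proposition 5.1 to the others, with $a=\varepsilon=\zeta$ and $b=1+1/\beta$. By Lemma 2.2, almost surely, the posterior probability that $\mu(O_n)\le2\zeta$ and $\|g_k-f\|_2^2\le\zeta$ tends to 1. Hence

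$$\limsup_n\|\hat f_n-f\|_1\le\sqrt\zeta+2\zeta\quad\text{almost surely}.$$

Let $\zeta\to0$ through a sequence. □

## 6. Proof of Theorem 1.8

The bound $\mu(C_{k+1})\le1/k$ is too crude for rates. It can be improved, because among any $k$ independent heights many are bound to be wrong, and the data tolerate wrong heights only on small cells.

CLAIM (a). By Haussler (1995), a class of sets of dimension $V$ can be covered by $e(V+1)(2e/\delta)^V$ balls of radius $\delta\le1$ in $L_1(\mu)$. Approximate each of the first $k$ cells to within $\delta/(2k)$, and round each height to within $\delta/2$. Where the approximating sets overlap, use the first. This shows that

$$H(k,\delta)\le KVk\log(2k/\delta),$$

with $K$ absolute. Put

$$k=\lceil64n\varepsilon^2/\sigma^4\rceil,\qquad\zeta=MV\varepsilon^2\log n,\qquad s=2\zeta/(k\sigma^2).$$

We may assume $\zeta<1$. If $M$ is large in terms of $\sigma$, the quantity $b_n$ of Lemma 2.4 is at most $2e^{-4n\varepsilon^2}$.

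Suppose $\mu(C_{k+1})>s$. For $i\le k$, let $\bar f_i$ be the average of $f$ over $C_i$. Then

$$\int_{U_k}(g-f)^2d\mu\ge s\sum_{i\le k}(\theta_{C_i}-\bar f_i)^2 .$$

Given the partition, the summands are independent, lie in $[0,1]$, and have mean at least $\sigma^2$. By Hoeffding's inequality, the right side exceeds $sk\sigma^2/2=\zeta$ except with prior probability $e^{-k\sigma^4/2}\le e^{-4n\varepsilon^2}$. So Lemma 2.4a gives

$$T_n\{\mu(C_{k+1})>s\}\le3e^{-4n\varepsilon^2}.$$

Next, $\zeta/(8s)=k\sigma^2/16\ge4n\varepsilon^2$. By Lemma 2.4b,

$$T_n\{\|g_k-f\|_2^2>\zeta\}\le6e^{-4n\varepsilon^2}.$$

For the denominator, average $\log L_n$ with respect to $\pi$ conditioned on the set in (1.7). This average has mean at least $-n\varepsilon^2$ and variance at most $n\varepsilon^2$. By the inequalities of Jensen and Chebyshev, $\int L_n\,d\pi\ge e^{-3n\varepsilon^2}$ except with probability $1/(n\varepsilon^2)$. Hence

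$$E_f\,\tilde\pi_n\{\|g_k-f\|_2^2>\zeta\}\le\frac1{n\varepsilon^2}+6e^{-n\varepsilon^2}\le\frac4{n\varepsilon^2}.\tag{6.1}$$

Now use (4.2).

CLAIM (b). Let $\chi$ be a function from the line to $[0,1]$, and let $\bar\chi(\theta)$ be the mean of $\chi(\eta)$ when $\eta$ is $N(\theta,1)$. The tests of Section 2 used only the range and the conditional mean of the response. So the proof of (6.1) applies to the normal posterior, with $\eta$, $f$, $g$ and $m$ replaced by $\chi(\eta)$, $\bar\chi(f)$, $\bar\chi(g)$ and $m_\chi=\int\bar\chi\,\gamma$.

Use the three functions $\Phi(y)$, $(1+\cos y)/2$ and $(1+\sin y)/2$, where $\Phi$ is the standard normal distribution function. Let $\sigma^2>0$ be the least of the three prior variances of $\bar\chi(\theta)$. Outside a set of expected posterior mass at most $12/(n\varepsilon^2)$, all three functions satisfy

$$\int_{U_k}[\bar\chi(g)-\bar\chi(f)]^2d\mu+\int_{U_k^c}[m_\chi-\bar\chi(f)]^2d\mu\le\zeta .$$

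For the two trigonometric functions, the second integrands add to $|e^{if}-z|^2/(4e)$, where $z=\int e^{i\theta}\gamma(\theta)\,d\theta$. Since $|z|<1$, it follows that $\mu(U_k^c)\le K\zeta$. For the first function, $\bar\chi(\theta)=\Phi(\theta/\sqrt2)$. Since $|f|\le B$, we have $|\bar\chi(g)-\bar\chi(f)|\ge c\min\{|g-f|,1\}$. So $\int\min\{|g-f|,1\}^2d\mu\le K\zeta$, with $K$ depending only on $\gamma$ and $B$. Enlarge $M$ by this factor. □

## 7. Proof of Theorem 1.9

The mechanism is the one identified by Diaconis and Freedman (1993): a height that is used only once acts like its mean. Write $q_n(\pi)$ for the predictive probability of the first $n$ responses, given the covariates. With uniform heights, a cell having $j$ subjects and $i$ successes contributes the factor $1/[(j+1)\binom ji]$. So $4^{-n}\le q_n(\pi)\le1$.

**(7.1) LEMMA.** *Let $\mathcal M$ be a countably infinite family of partition priors with uniform heights, and let $\delta>0$. Suppose that for each finite mixture $\pi'$ of members, and each $t>0$, there are $n>1/t$ and $\pi''\in\mathcal M$ for which the following event has $P_f$-probability at least $1/2$: $q_n(\pi')\le t\,q_n(\pi'')$, and the posterior under $\pi''$ gives mass at least $1/2$ to $\{\|g-f\|_1>\delta\}$. Then some mixture that gives positive weight to every member is inconsistent at $f$.*

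PROOF. Assign weights in stages, starting with $t_1=1$. At stage $i$, add weight $t_i/3$ to the $i$th member. Let $\pi'$ be the normalized mixture so far, and apply the hypothesis with $t=t_i/3$ to get $n_i$ and $\pi''$. Add weight $t_i/3$ to $\pi''$, and set $t_{i+1}=4^{-n_i}t_i/3$.

The total weight is at most 1, and the stages after the $i$th use at most $t_{i+1}$. Consider time $n_i$, on the event in the hypothesis. The weight just given to $\pi''$ contributes $(t_i/3)q_{n_i}(\pi'')$ to the predictive probability. The earlier weights together contribute no more than this, and the same is true of the later weights. So the normalized final mixture has $\tilde\pi_{n_i}\{\|g-f\|_1>\delta\}\ge1/6$ with probability at least $1/2$, and $n_i\to\infty$. □

We also use a standard consequence of the strong law and Laplace's method. Fix a finite partition, with independent heights each of which is constant or uniform on an interval. The ratio of $q_n$ to the true likelihood is then $\exp[-n\inf\mathcal K(f,g)+o(n)]$ almost surely, the infimum being over the functions in the model. Call this infimum the *distance* of the model from $f$.

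CLAIM (a). Let $\mathcal G_j$ be the partition of $\mathbb R^d$ obtained by cutting each axis at the points $i2^{-j}$, $|i|\le j2^j$. Let $S$ be a union of cells of $\mathcal G_j$, possibly empty, and let $l\ge j$. The prior $\pi(j,S,l)$ uses the cells of $\mathcal G_l$ inside $S$ and those of $\mathcal G_j$ outside. The auxiliary model $\pi(j,S,\infty)$ is the same outside $S$, but sets $g=1/2$ on $S$.

Fix $n$, $j$ and $S$, with $\mu(S)>0$, and let $l\to\infty$. With probability tending to 1, the subjects fall in distinct cells of $\mathcal G_l$, and then $\pi(j,S,l)$ and $\pi(j,S,\infty)$ have the same $q_n$. Under the posterior for $\pi(j,S,l)$, all but $n$ cells keep their independent uniform heights. The largest cell mass in $S$ tends to 0, and $E|\theta-z|\ge1/4$ for uniform $\theta$ and any $z$. So $\|g-f\|_1>\mu(S)/5$ with posterior probability tending to 1.

To apply Lemma 7.1, it therefore suffices to find, for each $\pi'$, an auxiliary model whose $q_n$ divided by $q_n(\pi')$ tends to infinity in probability, with $\mu(S)$ bounded below independently of $\pi'$.

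Suppose first that $f$ is not a.e. equal to a step function on any $\mathcal G_j$. Let $\mathcal M$ consist of all the $\pi(j,S,l)$ with $l$ finite. Each member is at positive distance from $f$. If $j$ is large and $S$ approximates $\{f=1/2\}$, the auxiliary model is at arbitrarily small distance, with $\mu(S)\ge\mu\{f=1/2\}/2$. So it beats any given $\pi'$. The members with $S$ empty put $f$ in the support of the final mixture.

Suppose next that $f$ is a.e. a step function on $\mathcal G_j$. Let $S$ be a cell of positive mass on which $f=1/2$, and let $\mathcal M=\{\pi(j,S,l):j\le l<\infty\}$. Each member has $f$ in its support. Divide its $q_n$ by that of $\pi(j,S,\infty)$. The factors outside $S$ cancel. By Stirling's formula, each cell of positive mass in $S$ contributes a factor of order $n^{-1/2}$ in probability. Again the auxiliary model beats any $\pi'$.

CLAIM (b). For $j\ge3$, let $\pi(j)$ use the partition of the plane into $j$ equal sectors. To define $\pi(j,l)$, divide the arc in each sector into $l$ equal arcs, and select each small arc independently with probability $1/2$. Within each sector, cut off the selected arcs one after another, along the lines through their chords. All the resulting cells are convex.

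Let $\mathcal M$ consist of the $\pi(j)$ and the $\pi(j,l)$. Each is a finite mixture of models at positive distance from $f$, because $f$ is constant on no arc. The $\pi(j)$ put $f$ in the support of the final mixture.

Fix $n$ and $j$, and let $l\to\infty$. With probability tending to 1, the subjects fall in distinct small arcs. Condition on the heights of the $j$ central cells. Under $\pi(j,l)$, the responses are then independent, with success probability $\theta/2+1/4$ in a sector whose central height is $\theta$. So $q_n$ is that of the auxiliary model having $j$ sectors and heights uniform on $[1/4,3/4]$. On the circle, $f$ is continuous with values inside this interval. So the distance of the auxiliary model tends to 0 as $j\to\infty$, and for large $j$ it beats any given $\pi'$.

Finally, under the posterior for $\pi(j,l)$, the unoccupied arcs are still selected independently with probability $1/2$ and given independent uniform heights. So $\|g-f\|_1>1/10$ with posterior probability tending to 1 as $l\to\infty$. Lemma 7.1 completes the proof. □
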